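# Conservative Users Need Not Pay for the Dimension: Personalized Local Privacy with Bounded Data–Budget Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under personalized local differential privacy, users with large privacy budgets supply accurate but unrepresentative data. Users with small budgets are needed to remove the bias, but the noise in their reports grows with the dimension $d$. We study $n$ independent users whose data distributions are within a factor $e^\lambda$ of one another, as happens when the choice of a budget is itself differentially private. For the mean of vectors in the Euclidean unit ball, we determine the minimax error up to a factor $O(\log^{3/2}n)$. This holds for all budgets when $\lambda\le1$, and for all $\lambda\in[0,\infty]$ when the budgets are at most 1. For constant $\lambda$, the dimension is charged only to the total budget, and the cost of removing the bias is independent of $d$. The same bounds hold for convex Lipschitz learning if the budgets are also at most $\sqrt d$. Our protocol is interactive. When $\lambda$ and the budgets are at most 1, we also determine the one-round minimax error up to a logarithm, and it can be polynomially larger. Finally, we give confidence regions that are valid on every dataset and have dimension-free overhead.

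## 1 Introduction

Sun, Dong, Qiu, Yi and Cormode [17] study sum estimation in a local model where each user $u$ has a public zero-concentrated privacy budget $\Phi(u)$. An instance $\mathbf I$ gives each user a vector $x_u$, which we scale to lie in the unit ball of $\mathbb R^d$. The goal is to estimate $\mathrm{Sum}(\mathbf I)=\sum_u x_u$. Their protocols truncate the vector of user $u$ at a threshold proportional to $\sqrt{\Phi(u)}$. This trades the bias from truncating conservative users against the noise from including them. In high dimensions both choices can be poor.

**Example 1.1.** Let $0<\alpha<1$, $d\ge\alpha^{-4}$ and $n=2d/\alpha^2$. Half of the users are liberal, with budget 1. The other half are conservative, with equal budgets that add up to $\alpha^{-4}$. The liberal users can estimate their own sum with error $O(\alpha n)$. Truncating the conservative users can cause bias $\Omega(n)$, while including them adds noise of order $n\alpha^2\sqrt d\ge n$. □

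Without an assumption on the data, error $\Omega(n)$ is unavoidable in this example. However, the model itself suggests an assumption. As [17] observes, a public budget breaches privacy if it is directly tied to the user's data. We therefore measure how much the budgets reveal. Let the $x_u\sim P_u$ be independent, with unknown distributions. We say that the *leakage* is at most $\lambda$ if

$$P_u(A)\le e^\lambda P_v(A)\quad\text{for all users }u,v\text{ and events }A. \tag{1}$$

Suppose users are drawn independently from a population and choose their budgets by a $(\lambda/2)$-differentially private rule. By Bayes' rule, (1) then holds conditionally on the budgets. The case $\lambda=0$ is identically distributed data. The case $\lambda=\infty$ imposes no restriction, so it includes all fixed instances.

Number the users by increasing budget, and put

$$\rho_u=\min\{\Phi(u),d\},\qquad \Lambda=\sum_u\rho_u,\qquad \bar\lambda=\min\{\lambda,1\}.$$

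We assume $\Lambda\ge d$ throughout, as otherwise even identically distributed data force error $\Omega(n)$. Define

$$h(N)=\min\left\{\bar\lambda,\ \sqrt{\frac dN},\ \Big(\frac{\lambda\bar\lambda}{N}\Big)^{1/4}+e^\lambda\sqrt{\frac d\Lambda}\right\},\qquad
\mathcal R=\sqrt{\frac d\Lambda}+\max_{1\le i\le n}\frac in\,h(i\rho_i). \tag{2}$$

Section 4 gives a protocol that, given $\lambda$, has error $O(n\mathcal R\log^{3/2}n)$. The logarithm disappears if the number of distinct budgets is constant. For constant $\lambda$,

$$\mathcal R=O\left(\sqrt{d/\Lambda}+\max_i\frac in\min\{1,(i\rho_i)^{-1/4}\}\right). \tag{3}$$

The first term is the error for identically distributed data, and **the second term does not grow with $d$**. In Example 1.1 with $\lambda=1$, the error is $O(\alpha n)$. Thus a total budget of $\alpha^{-4}$ suffices for the conservative users in every dimension, where truncation would need order $d/\alpha^2$. The protocol also answers adaptive gradient queries, which yields the same rate for convex learning when the budgets are at most $\sqrt d$.

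Section 5 shows that every protocol has error $\Omega(n\mathcal R)$ for the expected sum, provided that $\lambda\le1$ or all budgets are at most 1. For such budgets, (2) describes the whole transition from identically distributed data to worst-case data.

Section 6 shows that interaction is necessary. In Example 1.1 with $\lambda=1$, the best one-round error is $\Theta(\sqrt\alpha\,n)$. Section 7 constructs the confidence regions asked for in [17]. They remain valid when (1) fails.

## 2 Related Work

The closest work is [17], which gives instance-specific upper bounds. Its diameter bound (Theorem 5.3 there) charges $\omega\sqrt t$ for truncating $t$ users at diameter $\omega$, whereas the triangle inequality gives $\omega t$. At scale $s=0$ the printed form would contradict the lower bound for uniform budgets [10], so we read it with $\omega t$. We do not use that bound.

Aliakbarpour et al. [1] give tight local bounds for identically distributed data and pure budgets at most 1, which corresponds to $\lambda=0$. With a trusted curator, personalized mean estimation is studied in [7, 9], and with correlated data and budgets in [6].

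Kohen and Sheffet [14] come closest to our method. They consider PAC learning when a curator holds a biased sample and has local access to the target population. Under a bound on the $\chi^2$-divergence, they reweight the curator's sample by multiplicative weights. We have no curator and no sample in the clear, so the weights stay on the users' devices. We also allow arbitrary budgets and prove matching lower bounds.

Several ingredients are known. Condition (1) is a version of the sensitivity model of causal inference [18]. Reweighting to match moments is standard in surveys and under covariate shift [8, 13]. Private multiplicative weights are due to Hardt and Rothblum [12]. Fourth-root rates arise from projecting noisy answers onto a known convex set [15, 4]; our set is unknown and itself private. Our lower bounds use the Fisher information inequalities of [2, 3], and we control adaptivity through mutual information as in [16]. Random projections were used for locally private quadratic statistics in [11].

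## 3 Preliminaries

All vector norms are Euclidean, $n\ge2$, and $c,C>0$ denote absolute constants. We write $\mathcal N(0,\sigma^2)$ for Gaussian noise with variance $\sigma^2$ in each coordinate. Let $Pg=\mathbb E_{x\sim P}\,g(x)$ and $\bar P=\frac1n\sum_uP_u$, and let $\mu$ be the mean of $\bar P$. Note that

$$\mathbb E\|\mathrm{Sum}(\mathbf I)-n\mu\|^2\le n\le n^2d/\Lambda. \tag{4}$$

In a local protocol, each message depends only on its sender's record, the sender's private coins and the preceding transcript. The transcript $\Pi$ includes all public coins.

**Definition 3.1** (PLCDP [17])**.** A protocol is $\Phi$-PLCDP if $D_\alpha(\Pi(\mathbf I)\|\Pi(\mathbf I'))\le\alpha\Phi(u)$ for all $\alpha>1$ and all instances that differ only at user $u$. Here $D_\alpha$ is the Rényi divergence.

For such instances, the KL divergence is at most $\Phi(u)$ and the $\chi^2$-divergence is at most $e^{2\Phi(u)}-1$.

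**Lemma 3.1** (Gaussian mechanism and composition [5])**.** Releasing a vector of norm at most $r$ with noise $\mathcal N(0,\sigma^2)$ costs budget $2r^2/\sigma^2$. Costs fixed in advance add under adaptive composition.

**Groups.** Partition the users into groups $G_1,\dots,G_J$ of sizes $n_j$, such that $\min_{u\in G_j}\rho_u\ge\rho_{n_j}$ and $J$ is as small as possible. The rank intervals $[2^k,2^{k+1})$ qualify, and so do the classes of equal budget. Hence $J$ is at most $\log_2(2n)$, and at most the number of distinct budgets. Put

$$p_j=\frac{n_j}{n},\qquad N_j=n_j\min_{u\in G_j}\rho_u,\qquad Q_j=\frac1{n_j}\sum_{u\in G_j}P_u,\qquad a_u=\frac{\rho_u}{\Lambda}.$$

Since $h$ is non-increasing, $p_jh(N_j)\le\mathcal R$.

## 4 Reweighting Protocol

We solve a more general problem. In round $t$, the analyzer announces a query $g_t$, which maps records to the unit ball of $\mathbb R^d$, and wants to estimate $\bar Pg_t$.

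**Theorem 4.1.** *Let $T\ge\sqrt{\Lambda\ln(e\Lambda)}$. Algorithms 1 and 2 form a $T$-round $\Phi$-PLCDP protocol. Suppose that the leakage is at most $\lambda$, and that either*

*(a) the queries are fixed in advance, or*

*(b) all budgets are at most $\sqrt d$, and each query is a function of the earlier answers.*

*Then the answer in round $t$ is $\bar Pg_t+b_t+\nu_t$, where $b_t$ is determined by the data and the earlier rounds, $\nu_t$ is a centered Gaussian independent of them, and*

$$\frac1T\sum_t\mathbb E\|b_t\|^2=O(J^3\mathcal R^2),\qquad \mathbb E\|\nu_t\|^2=O(TJ^3\mathcal R^2).$$

The proof is in Appendix A.1. The idea is to make the liberal users imitate each conservative group. Every user keeps a private multiplier for each group. The analyzer publishes the difference between the group's noisy average and the reweighted noisy average of all users. This difference may be almost entirely noise. However, a user only takes its inner product with one vector of norm at most 1, so the noise that enters an update does not grow with $d$. The answer is read from the reweighted average, whose noise is governed by $\Lambda$.

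Let $\kappa=e^\lambda$ and $K=\lambda\bar\lambda$. We distinguish three kinds of groups.

- Group $j$ is *borrowed* if $h(N_j)=\bar\lambda$. Set $\kappa_j=1$.
- Otherwise, it is *reweighted* if the third term attains $h(N_j)$ and $J\kappa^2N_j\le\Lambda$. Set $\kappa_j=\kappa$ and $\eta_j=\sqrt{KN_j}/(64T)$.
- Any remaining group is *direct*. It satisfies $\sqrt{d/N_j}\le\sqrt J\,h(N_j)$.

The algorithms run on the query $(g_t,1)/\sqrt2\in\mathbb R^{d+1}$, which we again call $g_t$. The analyzer then drops the last coordinate and rescales. This changes only constants.

**Algorithm 1: Reweight-R (Randomizer of user $u$, round $t$).** All multipliers $w_{j,u}$ start at 1.

1. For the group $G_j$ containing $u$, send $g_t(x_u)+\mathcal N(0,4Tn_j/N_j)$.
2. For each group $j$ that is not direct, send $w_{j,u}\,g_t(x_u)+\mathcal N(0,4\kappa_j^2JT/\rho_u)$.
3. For each reweighted group $j$, receive $y_j$ and $z_j$. Multiply $w_{j,u}$ by $\exp(\eta_j\langle g_t(x_u),y_j-z_j\rangle)$, and clip it to $[1/\kappa,\kappa]$.

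**Algorithm 2: Reweight-A (Analyzer, round $t$).**

1. Let $y_j$ be the average of the Step 1 messages from $G_j$.
2. Let $z_j$ be the average, with weights $a_u$, of all Step 2 messages for group $j$.
3. Publish these vectors, and answer $\sum_{j\text{ direct}}p_jy_j+\sum_{j\text{ not direct}}p_jz_j$.

**Sum estimation.** Ask the query $x\mapsto x$ in every round, and return $n$ times the average answer. The $\nu_t$ are independent, so Theorem 4.1(a) and (4) give the following.

**Corollary 4.2.** *For every $\Phi$ and $\lambda$, there is a $\Phi$-PLCDP protocol that, under leakage at most $\lambda$, estimates both $n\mu$ and $\mathrm{Sum}(\mathbf I)$ with root mean squared error $O(J^{3/2}n\mathcal R)$.*

**Convex learning.** Let the loss $f(v,x)$ be convex and 1-Lipschitz in $v\in\mathbb R^d$, and let $F(v)=\mathbb E_{x\sim\bar P}f(v,x)$. Using subgradients as queries gives the next result (Appendix A.2).

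**Corollary 4.3.** *If the leakage is at most $\lambda$ and all budgets are at most $\sqrt d$, a $\Phi$-PLCDP protocol returns $\hat v$ in the unit ball with*

$$\mathbb EF(\hat v)-\min_{\|v\|\le1}F(v)=O(J^{3/2}\mathcal R).$$

## 5 Lower Bound

**Theorem 5.1.** *Suppose that $\lambda\le1$, or that all budgets are at most 1. For every $\Phi$-PLCDP protocol with output $\hat S$ and any number of rounds, there are distributions on the unit ball with leakage at most $\lambda$ such that*

$$\mathbb E\|\hat S-n\mu\|\ge cn\mathcal R,\qquad\text{and hence}\qquad \mathbb E\|\hat S-\mathrm{Sum}(\mathbf I)\|\ge cn\mathcal R-\sqrt n.$$

*Under the same conditions, every protocol has worst-case expected excess risk at least $c\mathcal R$ for the loss $-\langle v,x\rangle$ on the unit ball.*

To see where the fourth root comes from, let $\lambda=1$ and spread the data evenly over $k$ coordinates. A bounded change of density can move a group's mean by about $1/\sqrt k$, without changing anyone else's distribution. If that group has total budget $N$, it locates its mean only to within $\sqrt{k/N}$. The two quantities meet at $N^{-1/4}$. The proof is in Appendix A.3.

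## 6 One-Round Protocols

For $\lambda\le1$, define

$$\mathcal R_1=\mathcal R+\max_i\frac in\min\left\{\lambda\Big(\frac d\Lambda\Big)^{1/4},\ \sqrt{\frac d{i\rho_i}}\right\}.$$

**Theorem 6.1.** *Consider distributions on the unit ball with leakage at most $\lambda\le1$. For every $\Phi$, a one-round $\Phi$-PLCDP protocol estimates $n\mu$ with root mean squared error $O(Jn\mathcal R_1)$. If all budgets are at most 1, then every one-round $\Phi$-PLCDP protocol, even with public coins, has worst-case expected error $\Omega(n\mathcal R_1)$.*

The protocol estimates the principal components of the data, and corrects the bias only along them. The lower bound reflects that liberal users must speak before learning which reweighting is needed. See Appendix A.4.

## 7 Confidence Regions

Condition (1) may fail in practice, so we also certify the error that actually occurred. Let

$$M=\max_i\min\big\{i,\sqrt{i/\Phi(i)}\big\}.$$

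**Theorem 7.1.** *For every $\Phi$ and $\beta\in(0,1/2)$, there is a one-round $\Phi$-PLCDP protocol with the following property. For every instance in the unit ball and every estimate $\hat S$ fixed before the protocol runs, it returns a radius $r$ such that, with probability at least $1-\beta$,*

$$\|\hat S-\mathrm{Sum}(\mathbf I)\|\le r\le3\|\hat S-\mathrm{Sum}(\mathbf I)\|+O(M\log(n/\beta)).$$

The proof, in Appendix A.5, uses a random projection. One can spend half of each budget on any estimator, including those of [17], and the other half on this protocol. The result is a confidence ball that accounts for both truncation bias and selection bias.

Since $h(N)\ge\bar\lambda\min\{1,N^{-1/2}\}$, we have $\bar\lambda M\le n\mathcal R$. For $\lambda=\Omega(1)$, certification therefore loses only logarithmic factors relative to $n\mathcal R$.

## 8 Limitations and Future Directions

The bounds differ by a power of $J\le\log_2(2n)$. The optimal error remains open when both $\lambda$ and some budgets are large. The sum protocol takes $\lambda$ as an input and uses $\tilde O(\sqrt\Lambda)$ rounds. We show that one round is not enough, but we do not determine how many are needed, and we have not run experiments. Finally, the budgets are still public: our protocol uses the fact that they reveal little, but it does not hide them.

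## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

**Privacy.** A multiplier is a function of its owner's record and the transcript, and it is at most $\kappa_j$. By Lemma 3.1, Steps 1 and 2 each cost user $u$ at most $\rho_u/(2T)$ per round. The total is at most $\Phi(u)$.

**Noise.** The noise in $y_j$ has variance $4T/N_j$ per coordinate, and the noise in $z_j$ has variance $4\kappa_j^2JT/\Lambda$. The definitions of the three kinds of groups give

$$p_j\sqrt{d/N_j}\le\sqrt J\,\mathcal R\ \ \text{(direct groups)},\qquad p_j\kappa_j\sqrt{d/\Lambda}\le\mathcal R\ \ \text{(other groups)}. \tag{5}$$

Let $\nu_t$ be the fresh noise in the answer. Its bound follows from (5).

**Reweighting.** Fix a reweighted group and omit its index. The third term of $h(N)$ is at most 1, so $K\le N$ and $K\le\lambda\le\ln\Lambda$. Since $\kappa^2N\le\Lambda$, we obtain

$$K\le\kappa\sqrt{KN}\le T,\qquad\eta\kappa\le1/64. \tag{6}$$

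**Lemma A.1.** *Fix an instance and numbers $w_u^*\in[1/\kappa,\kappa]$. Let $w_{u,t}$ be the multipliers used in round $t$, and define*

$$e_t=\sum_ua_u(w_{u,t}-w_u^*)g_t(x_u),\qquad \zeta_t=\frac1{|G|}\sum_{u\in G}g_t(x_u)-\sum_ua_uw_u^*g_t(x_u),$$

$$W^*=\sum_ua_uw_u^*,\qquad\Psi(w)=\sum_ua_u\Big(w_u^*\ln\frac{w_u^*}{w_u}-w_u^*+w_u\Big).$$

*With expectations taken over the noise,*

$$\frac1T\sum_t\mathbb E\|e_t\|^2\le\frac{256\,\Psi(\mathbf 1)}{\sqrt{KN}}+(W^*+1)\sqrt{\frac KN}+\frac2T\sum_t\mathbb E\|\zeta_t\|^2.$$

*Proof.* Condition on the earlier rounds. Then $y-z$ is Gaussian with mean $\zeta_t-e_t$ and variance at most $8T/N$ per coordinate. So $X_u=\eta\langle g_t(x_u),y-z\rangle$ is Gaussian, and

$$\mathbb EX_u^2\le\eta^2\big(\|\zeta_t-e_t\|^2+8T/N\big)\le1.$$

The last step uses $\|\zeta_t-e_t\|\le2\kappa$ and (6).

If $X$ is Gaussian with mean $m$, variance $s$ and $m^2+s\le1$, then $m+s/2\le1$. Using $e^a\le1+a+a^2$ for $a\le1$, we get

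$$\mathbb E[e^X-1-X]=e^{m+s/2}-1-m\le2\,\mathbb EX^2.$$

Each summand of $\Psi$ is convex in $w_u$, with minimum 0 at $w_u^*$. Hence clipping does not increase $\Psi$. Writing $W_t=\sum_ua_uw_{u,t}$, we have

$$\begin{aligned}\mathbb E\Psi(w_{t+1})-\Psi(w_t)&\le\mathbb E\sum_ua_u\big[(w_{u,t}-w_u^*)X_u+w_{u,t}(e^{X_u}-1-X_u)\big]\\&\le\eta\langle e_t,\zeta_t-e_t\rangle+2\eta^2W_t\big(\|\zeta_t-e_t\|^2+8T/N\big)\\&\le\frac\eta2\big(\|\zeta_t\|^2-\|e_t\|^2\big)+\frac\eta4\sqrt{K/N}\,W_t.\end{aligned}$$

The last line uses $2\eta W_t\le2\eta\kappa\le1/2$ and the value of $\eta$.

The last coordinate of $e_t$ is $(W_t-W^*)/\sqrt2$, so $W_t\le W^*+1+\|e_t\|^2$. Substitute this bound, use $K\le N$, and sum over $t$. □

Take $w_u^*=(dQ_j/dP_u)(x_u)$, which lies in $[1/\kappa,\kappa]$ by (1). Then $\mathbb EW^*=1$, and $\mathbb E[w_u^*g(x_u)]=Q_jg$ for every fixed $g$. Condition (1) bounds the total variation distance between any two mixtures of the $P_u$ by $\bar\lambda$. It also bounds their log-likelihood ratio by $\lambda$. Therefore

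$$\mathbb E\Psi(\mathbf 1)=\sum_ua_u\,\mathrm{KL}(Q_j\|P_u)\le2\lambda\bar\lambda=2K.$$

The first two terms in Lemma A.1 thus have expectation $O(\sqrt{K/N_j})=O(h(N_j)^2)$.

**Sampling errors.** For a borrowed group set $w_u^*=1$. For a fixed query $g$, define

$$D_j(g)=\frac1{n_j}\sum_{u\in G_j}g(x_u)-Q_jg,\qquad D_j'(g)=\sum_ua_u\big(w_u^*g(x_u)-\mathbb E[w_u^*g(x_u)]\big),$$

where $D_j'$ is used only for groups that are not direct. We claim that

$$p_j^2\,\mathbb E\|D_j(g_t)\|^2\le CJd/\Lambda,\qquad\mathbb E\|D_j'(g_t)\|^2\le C\kappa_j^2Jd/\Lambda. \tag{7}$$

For fixed $g$, each of these is a sum $D$ of independent, centered, bounded vectors. Let $V$ be the sum of the squared norm bounds. Then $V\le4/n_j$ for $D_j$, and $V\le4\kappa_j^2\rho_n/\Lambda$ for $D_j'$. Also $p_j^2/n_j\le1/n\le\rho_n/\Lambda$. Since $\mathbb E\|D\|^2\le V$ and $\rho_n\le d$, this proves (7) in case (a).

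In case (b), $g_t$ is a function of the sequence $Z$ of all published averages. Change the record of one user $u\in G_j$. Given the earlier averages, the other users' multipliers do not change. The chain rule for Gaussian shifts bounds the KL divergence between the two laws of $Z$ by $N_j/(2n_j^2)+a_u\rho_u/2$. The records are independent, so their mutual information with $Z$ satisfies

$$I(x_1,\dots,x_n;Z)\le\sum_uI(x_u;Z\mid x_{-u})\le J\rho_n.$$

For fixed $g$, the bounded differences inequality gives $\mathbb E\exp(\|D(g)\|^2/(CV))\le2$. The Donsker–Varadhan inequality then gives $\mathbb E\|D(g_t)\|^2\le CV(1+J\rho_n)$. Since $\rho_n\le\sqrt d$, (7) follows.

**Bias.** We have $b_t=\sum_jp_jb_{j,t}$, with the following terms.

- For a direct group, $b_{j,t}=D_j(g_t)$.
- For a borrowed group, $\|b_{j,t}\|\le\|D_j'(g_t)\|+2\bar\lambda$, and $\bar\lambda=h(N_j)$.
- For a reweighted group, $b_{j,t}=e_t+D_j'(g_t)$, and $\zeta_t=D_j(g_t)-D_j'(g_t)$.

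By Lemma A.1, (5) and (7), every case satisfies $\frac1T\sum_tp_j^2\,\mathbb E\|b_{j,t}\|^2=O(J\mathcal R^2)$. Minkowski's inequality over the $J$ groups completes the proof. □

### A.2 Proof of Corollary 4.3

Take $T$ as in Theorem 4.1 and also at least $\mathcal R^{-2}$. Start at $v_1=0$, and query a subgradient $g_t(x)$ of $f(\cdot,x)$ at $v_t$. Given the answer $A_t$, let $v_{t+1}$ be the projection of $v_t-\gamma A_t$ onto the unit ball. Let $\hat v$ be the average iterate.

The vector $\bar Pg_t$ is a subgradient of $F$ at $v_t$, and $\nu_t$ is centered given the past. The usual telescoping argument gives

$$\mathbb EF(\hat v)-\min F\le\frac2{\gamma T}+\frac\gamma{2T}\sum_t\mathbb E\|A_t\|^2+\frac2T\sum_t\mathbb E\|b_t\|.$$

By Theorem 4.1(b), the average of $\mathbb E\|A_t\|^2$ is $O(TJ^3\mathcal R^2)$, and the last term is $O(J^{3/2}\mathcal R)$. Take $\gamma=1/(TJ^{3/2}\mathcal R)$. □

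### A.3 Proof of Theorem 5.1

For an output $\hat v$ in the unit ball, call $\mathbb E[\|\mu\|-\langle\hat v,\mu\rangle]$ its *gap*. This is the excess risk for the linear loss. Normalizing an estimate $\hat\mu$ gives gap at most $2\,\mathbb E\|\hat\mu-\mu\|$. It therefore suffices to bound the gap from below under suitable priors. All our priors use finite sets of records.

**Information bounds.** For a centered vector-valued function $S_u$ of user $u$'s record, put

$$\mathcal I_u=\mathbb E\|\mathbb E[S_u\mid\Pi]\|^2.$$

The likelihood of a transcript factorizes over the users. So the records remain independent given $\Pi$, and the vectors $\mathbb E[S_u\mid\Pi]$ are uncorrelated. Hence

$$\mathbb E\Big\langle\hat v,\sum_uS_u\Big\rangle\le\Big(\sum_u\mathcal I_u\Big)^{1/2}. \tag{8}$$

Suppose that $S_u$ is $\sigma$-sub-Gaussian and has at most $d$ coordinates. The Donsker–Varadhan inequality gives $\mathcal I_u\le2\sigma^2I(x_u;\Pi)\le2\sigma^2\Phi(u)$. Also $\mathcal I_u\le\mathbb E\|S_u\|^2\le d\sigma^2$. Thus

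$$\mathcal I_u\le2\sigma^2\rho_u. \tag{9}$$

Let $\pi_x$ be the density of the transcript given that user $u$ has record $x$. Then

$$\mathcal I_u=\int\frac{\|\mathbb E_{x\sim P_u}[S_u(x)\pi_x]\|^2}{\mathbb E_{x\sim P_u}\pi_x}. \tag{10}$$

Suppose that $\Phi(u)\le1$, and let $\pi'$ be any mixture of the $\pi_x$. If the functions $\psi_l$ are centered and orthogonal under a law $P$, with variances at most $s$, then

$$\sum_l\int\frac{(\mathbb E_P[\psi_l\pi_x])^2}{\pi'}\le s\,\mathbb E_P\,\chi^2(\pi_x\|\pi')\le7s\,\Phi(u). \tag{11}$$

The first step is Bessel's inequality, applied pointwise to $x\mapsto\pi_x-\pi'$. The second uses convexity of $\chi^2$ and $e^{2\Phi(u)}-1\le7\Phi(u)$.

**Lemma A.2.** *Let $\theta$ be uniform on $[-r,r]^D$, and let the laws $P_u$ depend smoothly on $\theta$ with fixed supports. Suppose that $\mu=\gamma\,m(\theta)$, where $\gamma>0$ and $\|m(\theta)-\theta\|\le\|\theta\|/8$. Let $S_u=\nabla_\theta\ln P_u(x_u)$. If $\sum_u\mathcal I_u\le D/(4r^2)$ for every $\theta$, then the gap is at least $\gamma r\sqrt D/8$.*

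*Proof.* Integration by parts gives

$$\mathbb E[\theta_l\phi(\theta)]=\mathbb E[\tau_l\,\partial_l\phi(\theta)],\qquad\tau_l=(r^2-\theta_l^2)/2. \tag{12}$$

Apply this to $\phi(\theta)=\mathbb E_\theta\hat v_l$, whose derivative in $\theta_l$ is $\mathbb E_\theta[\hat v_l\sum_uS_{u,l}]$. Summing over $l$ and using (8), we get

$$\mathbb E\langle\theta,\hat v\rangle\le\frac{r^2}2\sqrt{\frac D{4r^2}}=\frac{r\sqrt D}4.$$

Also $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt D=r\sqrt D/2$. The gap is therefore at least $\gamma(\frac34\mathbb E\|\theta\|-r\sqrt D/4)\ge\gamma r\sqrt D/8$. □

Fix $i$ and put $N=i\rho_i$. We use three families of distributions.

**Identical users.** Every user holds $\xi/\sqrt d$, where the $\xi_l$ are independent signs with means $\theta_l\in[-1/2,1/2]$. The score coordinates $\xi_l/(1+\theta_l\xi_l)$ are independent, centered and bounded by 2. By (9), $\sum_u\mathcal I_u\le C\Lambda$. Lemma A.2 with $\gamma=d^{-1/2}$ and $r=c\sqrt{d/\Lambda}$ gives gap $\Omega(\sqrt{d/\Lambda})$.

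**Tilted conservative users.** Assume $\lambda>0$. Let $q=\min\{d,\lfloor\lambda/\bar\lambda\rfloor\}$, and let $k$ be an integer with $1\le k\le d/q$. Each user holds $(\xi_1,\dots,\xi_q)/\sqrt{qk}$, with blocks $\xi_b\in\{\pm1\}^k$. The users after the first $i$ have the uniform law. The first $i$ users have density

$$\prod_{b=1}^q\Big(1+\frac{\bar\lambda}2\sin\langle\theta_b,\xi_b\rangle\Big)$$

with respect to it. The leakage is at most $q\bar\lambda\le\lambda$. Here

$$\gamma=\frac in\cdot\frac{\bar\lambda}{2\sqrt{qk}},\qquad m(\theta)_{bl}=\sin\theta_{bl}\prod_{l'\ne l}\cos\theta_{bl'}.$$

If $r\le1/(2\sqrt k)$, then $m(\theta)_{bl}/\theta_{bl}\in[7/8,1]$, as Lemma A.2 requires.

For the first $i$ users, the score of block $b$ is $\xi_b$ times a scalar of absolute value at most $\bar\lambda$. It is centered, the blocks are independent, and each block has density at most $3/2$. So the whole score is $C\bar\lambda$-sub-Gaussian. The other users have score zero. By (9), $\sum_u\mathcal I_u\le C\bar\lambda^2N$.

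Taking $r=\min\{1/(2\sqrt k),\ c\sqrt{qk}/(\bar\lambda\sqrt N)\}$ gives gap at least

$$c\,\frac in\min\big\{\bar\lambda/\sqrt k,\ \sqrt{qk/N}\big\}.$$

Put $k^*=\bar\lambda\sqrt{N/q}$ and choose $k=\min\{\lceil k^*\rceil,\lfloor d/q\rfloor\}$. There are three cases.

- If $k^*\le1$, the minimum equals $\bar\lambda$.
- If $k^*\ge\lfloor d/q\rfloor$, it is at least $\sqrt{d/(2N)}$.
- Otherwise $q<d$, so $q\ge\lambda/(2\bar\lambda)$, and the minimum is at least $c(\lambda\bar\lambda/N)^{1/4}$.

Hence the gap is at least

$$c\,\frac in\min\big\{\bar\lambda,\ \sqrt{d/N},\ (\lambda\bar\lambda/N)^{1/4}\big\}. \tag{13}$$

When $\lambda\le1$ we have $e^\lambda\le e$, so these two families prove the theorem.

**Rare records.** Now let $\lambda>1$, with all budgets at most 1. A user holds a vector from the first family with probability $q_u$, and holds 0 otherwise. Take $q_u=1/2$ for $u\le i$ and $q_u=e^{-\lambda}/2$ for $u>i$. The leakage is at most $\lambda$, and $\mu=\gamma\theta$ with $\gamma\ge i/(2n\sqrt d)$.

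For $u\le i$, (9) gives $\mathcal I_u\le C\rho_u$. For $u>i$, the score vanishes at the record 0, so a factor $q_u^2$ comes out of (10). Applying (11), with $P$ the law of the first family, gives $\mathcal I_u\le Cq_u^2\rho_u$. Thus $\sum_u\mathcal I_u\le C(N+e^{-2\lambda}\Lambda)$.

Lemma A.2 with $r=\min\{1/2,\ c\sqrt{d/(N+e^{-2\lambda}\Lambda)}\}$ gives gap at least

$$c\,\frac in\min\big\{1,\ \sqrt{d/N},\ e^\lambda\sqrt{d/\Lambda}\big\}. \tag{14}$$

The minima in (13) and (14) add up to at least $h(N)$. Maximizing over $i$ and over the three families proves the theorem. The bound for $\mathrm{Sum}(\mathbf I)$ follows from (4). □

### A.4 Proof of Theorem 6.1

**Upper bound.** User $u$ sends $x_u$ and $x_ux_u^\top$, each with noise $\mathcal N(0,4/\rho_u)$. This costs $\rho_u$.

Let $P=\sum_ua_uP_u$, with mean $\mu_P$ and second-moment matrix $\Sigma$. Average the messages with weights $a_u$, and symmetrize the matrix, to obtain $z$ and $\hat\Sigma$. Put $\delta=\|\hat\Sigma-\Sigma\|_{\mathrm{op}}$. We have $\sum_ua_u^2\le d/\Lambda$, and a $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$. Therefore

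$$\mathbb E\|z-\mu_P\|^2\le5d/\Lambda,\qquad\mathbb E\delta\le5\sqrt{d/\Lambda}.$$

Let $y_j$ be the average vector message of $G_j$, and let $V_k$ project onto the top $k$ eigenvectors of $\hat\Sigma$. Estimate the mean $\mu_j$ of $Q_j$ by $V_ky_j+(\mathrm{Id}-V_k)z$.

Since $\operatorname{tr}\Sigma\le1$, Weyl's inequality gives $v^\top\Sigma v\le1/(k+1)+2\delta$ for every unit $v\in\ker V_k$. Since $|dQ_j/dP-1|\le2\lambda$, we also have $\langle v,\mu_j-\mu_P\rangle^2\le4\lambda^2v^\top\Sigma v$. The Gaussian noise in $y_j$ is independent of $V_k$. So the mean squared error is at most

$$C\left(\frac k{N_j}+\frac{\lambda^2}{k+1}+\lambda^2\sqrt{\frac d\Lambda}+\frac d\Lambda+\frac1{n_j}\right),$$

and the two terms containing $\lambda$ are absent when $k=d$.

Choose whichever of $k=d$ and $k=\min\{d,\lfloor\lambda\sqrt{N_j}\rfloor\}$ gives the smaller bound. The root mean squared error is then at most

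$$C\left(h(N_j)+\min\big\{\lambda(d/\Lambda)^{1/4},\sqrt{d/N_j}\big\}+\sqrt{d/\Lambda}+n_j^{-1/2}\right).$$

Multiplied by $p_j$, this is $O(\mathcal R_1)$. Summing over the groups gives the upper bound.

**Lower bound.** By Theorem 5.1, it remains to obtain the second term of $\mathcal R_1$. Fix $i$ and put $N=i\rho_i$. Draw $\theta$ uniformly from $[-1/2,1/2]^{k\times d}$, and independently draw uniform signs $\varepsilon_1,\dots,\varepsilon_k$.

A record is a triple $(b,\sigma,\xi)$, and its vector is $\sigma\xi/\sqrt d$. The index $b$ is uniform on $\{1,\dots,k\}$. Given $b$, the signs $\sigma,\xi_1,\dots,\xi_d$ are independent, with

$$\mathbb E\xi_l=\theta_{bl},\qquad\mathbb E\sigma=\lambda_u\varepsilon_b.$$

Here $\lambda_u=\lambda/2$ for $u\le i$, and $\lambda_u=0$ otherwise. The leakage is at most $\lambda$. The mean is $\mu=\gamma m$, where

$$\gamma=\frac in\cdot\frac\lambda{2\sqrt{kd}},\qquad m_l=\frac1{\sqrt k}\sum_{a=1}^k\varepsilon_a\theta_{al}.$$

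We have $\mathbb Em_l^2=1/12$ and $\mathbb Em_l^4\le3/144$. Hölder's inequality gives $\mathbb E|m_l|\ge1/6$, so $\mathbb E\|m\|\ge\sqrt d/6$.

With $\tau$ as in (12), define

$$\psi_{al}=\mathbf 1[b=a]\,\frac{\tau_{al}\,\xi_l}{1+\theta_{al}\xi_l},\qquad S_{u,l}=\frac1{\sqrt k}\sum_a\varepsilon_a\psi_{al}.$$

By (12) and (8), $\mathbb E\langle m,\hat v\rangle\le(\mathbb E\sum_u\mathcal I_u)^{1/2}$.

In one round, $\mathbb E[S_u\mid\Pi]$ depends only on the public coins and the message of user $u$. In (10) we may therefore let $\pi_x$ be the density of this pair, *which does not depend on $\varepsilon$*.

Let $P^0$ be the law of a record when $\lambda_u=0$. It does not depend on $\varepsilon$ either, and $dP_u/dP^0=1+\lambda_u\varepsilon_b\sigma\ge1/2$. So the denominator in (10) is at least $\frac12\mathbb E_{P^0}\pi_x$. For the numerator, note that

$$(1+\lambda_u\varepsilon_b\sigma)\,S_{u,l}=\frac1{\sqrt k}\sum_a\varepsilon_a\psi_{al}+\frac{\lambda_u}{\sqrt k}\,\sigma\sum_a\psi_{al}.$$

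Under $P^0$, the $kd$ functions $\psi_{al}$ are centered and orthogonal, with variances at most $1/k$. The $d$ functions $\sigma\sum_a\psi_{al}$ are centered and orthogonal, with variances at most 1.

Bound the two terms separately. Averaging over $\varepsilon$ removes the cross terms in the first. Applying (11) to both gives

$$\mathbb E\,\mathcal I_u\le28\rho_u\Big(\frac1{k^2}+\frac{\lambda_u^2}k\Big),\qquad\text{so}\qquad\mathbb E\sum_u\mathcal I_u\le28\Big(\frac\Lambda{k^2}+\frac{\lambda^2N}k\Big).$$

Take $k=\lceil C\max\{\sqrt{\Lambda/d},\ \lambda^2N/d\}\rceil$, with $C$ large enough that the last bound is at most $d/144$. The gap is then at least

$$\frac{\gamma\sqrt d}{12}\ge c\,\frac in\min\big\{\lambda(d/\Lambda)^{1/4},\ \sqrt{d/N}\big\}.\qquad\square$$

### A.5 Proof of Theorem 7.1

Let $k=\lceil C\ln(n/\beta)\rceil$, and publish a $k\times d$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries. Each user $u>M$ clips $Gx_u$ to norm 2, and sends it with noise $\mathcal N(0,8/\Phi(u))$. This costs $\Phi(u)$. Let $Y$ be the sum of the messages.

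Put $\Delta=\hat S-\mathrm{Sum}(\mathbf I)$. By chi-squared concentration and a union bound, with probability at least $1-\beta/2$,

$$\tfrac12\|v\|\le\|Gv\|\le\tfrac32\|v\|\qquad\text{for all }v\in\{\Delta,x_1,\dots,x_n\}.$$

On this event no vector is clipped, and the omitted users contribute norm at most $2M$.

For $u>M$, the definition of $M$ gives $1/\Phi(u)\le M^2/u$. So the noise in $Y$ has variance at most $8M^2\ln(en)$ per coordinate. With probability at least $1-\beta/2$, its norm is at most $6M\sqrt{k\ln(en)}$.

On both events,

$$\|Y-G\,\mathrm{Sum}(\mathbf I)\|\le E:=2M+6M\sqrt{k\ln(en)}=O(M\log(n/\beta)).$$

Return $r=2(\|Y-G\hat S\|+E)$. Then $\|\Delta\|\le2\|G\Delta\|\le r\le3\|\Delta\|+4E$. □
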